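\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\tB}{\mathcal{B}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tF}{\mathcal{F}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tU}{\mathcal{U}}
\newcommand{\tV}{\mathcal{V}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FN}[1]{\|#1\|_F}
\newcommand{\ip}[1]{\langle #1\rangle}
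\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[Undecidability of quasi-optimality for implicit-rank truncation]{A Sharp Undecidability Threshold for Quasi-Optimality of Implicit-Rank Truncation of Tubal Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A tubal tensor is compressed to a given storage budget by implicit-rank truncation of its SVD.
Mor showed that this truncation is optimal when the real transform $M$ defining the tubal product has orthogonal rows.
For a general real invertible $M$, let $C(M)$ be the worst ratio, over tensors of all sizes, of the Frobenius error of the truncation to the best error for the same budget.
In this paper, we prove that for every $a>1$ it is undecidable whether a rational $n\times n$ matrix $M$, with $n$ part of the input, satisfies $C(M)\le a$.
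For rational $1\le a<b$, an algorithm can distinguish $C(M)\le a$ from $C(M)\ge b$ if and only if $b\ge(a+\sqrt{a^2-1})^2$, and in that case a condition number suffices.
The same condition number estimates $C(M)$ within a factor $1+\ln n$, and no algorithm achieves a factor $o(\log n)$.
The impossibility results rest on the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
\end{abstract}

\maketitle

\section{Introduction}

By the Eckart-Young theorem, a nearest matrix of rank at most $r$ is found by keeping the $r$ leading terms of the singular value decomposition (SVD).
The tubal framework \cite{KM,KKA,KHAN} brings this method to third order tensors.
An invertible matrix $M$ is applied to every tube, and the SVDs of the resulting frontal slices form the tubal SVD.
The sum of the ranks of these slices is the \emph{implicit rank}, which measures storage.
To meet a budget $r$, one keeps the $r$ largest singular values among all slices.
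This \emph{implicit-rank truncation} is the principle behind the t-SVDMII algorithm \cite{KHAN}.

Optimality of tubal SVD truncations was proved for the Fourier transform in \cite{KM}, and for multiples of unitary matrices in \cite{KHAN}.
Mor \cite[Theorem 3.3]{Mor} showed that truncation to a prescribed rank in each slice is always optimal exactly when the rows of $M$ are orthogonal.
For such real $M$, implicit-rank truncation is optimal as well, once the singular values are divided by the row norms of $M$ \cite[Theorem 4.3]{Mor}.
Hoyos and Kileel \cite{HK} have since characterized Eckart-Young optimality over finite-dimensional $*$-algebras.

These characterizations concern exact optimality.
In other tensor formats one is content with \emph{quasi-optimality}, that is, an error within a known factor of the best.
The next step after \cite{Mor} is therefore to ask:
\begin{flushright}
\emph{For which tubal products is implicit-rank truncation optimal up to a given factor $a>1$?}
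\end{flushright}
We show that for no $a>1$ is there an answer that an algorithm can check, and we determine how much of an answer can be computed.

\subsection{Contributions}
Let $C(M)$ be the best quasi-optimality factor for a real invertible $n\times n$ transform $M$, over tensors of all sizes (Definition~\ref{def:C}).
Let $\kappa$ be the condition number of $M$ after its rows are scaled to unit length.
Elementary arguments give
\[
\max\Big\{\frac{\kappa^{1/2}+\kappa^{-1/2}}{2},\ \frac{\kappa}{1+\ln n}\Big\}\le C(M)\le\kappa .
\]
In particular, $C(M)=1$ exactly for Mor's transforms.
Our main results say that, in the worst case, no algorithm locates $C(M)$ better than these bounds do, whatever its running time.
\begin{enumerate}
\item For rational $1\le a<b$, the cases $C(M)\le a$ and $C(M)\ge b$ can be separated by an algorithm on rational inputs $M$ if and only if $b\ge(a+\sqrt{a^2-1})^2$ (Theorem~\ref{thm:threshold}).
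For example, it is undecidable whether $C(M)\le1.01$ or $C(M)\ge1.32$, given that one of the two holds. With $1.33$ in place of $1.32$ it is decidable.
\item No algorithm estimates $C(M)$ within a factor $o(\log n)$ (Theorem~\ref{thm:log}).
\item Failure of exact optimality is always visible on a single tube. For a factor $a>1$, the size of the smallest counterexample has no computable bound in terms of $n$ (Corollary~\ref{cor:size}).
\end{enumerate}
The tube length $n$ is part of the input, and the transforms we construct are very large.
We claim no undecidability for fixed $n$, or for truncation to a prescribed multirank or t-rank.

For single tubes, implicit-rank truncation is the thresholding greedy algorithm, whose constants have been studied extensively \cite{KT,BBG,AAB}.
The displayed bounds adapt standard arguments from that theory.
The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY} on nonlocal games; see \cite{Slofstra} for an earlier undecidability result and \cite{MSS} for later reductions between games.
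Our reduction begins with an inequality of Clarkson-McCarthy type \cite{McCarthy}.
Scalar inequalities of this type, and amplification by Kronecker powers, are used in the NP-hardness proofs for matrix $p$-norms \cite{HO,BV}.
The steps specific to our problem are a chain construction that turns a gap in the Schatten $4$-norm into a statement about partial isometries, and an analysis of the truncation error that is precise enough to give the exact threshold.

\section{Preliminaries and Notation}

Matrices and tensors are real, except for the quantum strategies in Section~\ref{sec:games}. We write $[n]=\{1,\dots,n\}$.

\subsection{Linear Algebra}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.
The Frobenius norm and inner product are $\FN{\cdot}$ and $\ip{\cdot,\cdot}$.
We write $\preceq$ for the positive semidefinite order, $e_k$ for the standard basis vectors and $\one$ for the all-ones vector.
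A \textbf{partial isometry} is a matrix whose singular values lie in $\{0,1\}$.
We put
\[
\phi(t)=\tfrac12\big(t^{1/2}+t^{-1/2}\big)\qquad(t\ge1).
\]
This function is strictly increasing, with inverse $a\mapsto(a+\sqrt{a^2-1})^2$.

\subsection{Tensors and Implicit-Rank Truncation}
A tensor $\tX\in\RR^{m\times p\times n}$ has frontal slices $X_1,\dots,X_n\in\RR^{m\times p}$.
For $R\in\RR^{n'\times n}$ we abbreviate the mode-3 product $\tX\times_3R$ to $R\tX$. Its $j$-th slice is $\sum_kR_{jk}X_k$.

The rank $\rk\tX$, the singular values $\sigma_1(\tX)\ge\sigma_2(\tX)\ge\cdots$ (padded with zeros) and the Schatten norms $\|\tX\|_\rho$, $1\le\rho\le\infty$, are those of the block diagonal matrix $X_1\oplus\dots\oplus X_n$.
We apply to this matrix H\"older's inequality, von Neumann's trace inequality $\ip{\tX,\tY}\le\sum_i\sigma_i(\tX)\sigma_i(\tY)$, and Weyl's inequality
\begin{equation}\label{eq:weyl}
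\sigma_{i+\rk\tB}(\tA)\le\sigma_i(\tA-\tB).
\end{equation}

A \textbf{greedy $r$-truncation} of $\tA$, for $0\le r\le n\min(m,p)$, is obtained by taking an SVD of each slice and keeping $r$ rank-one terms whose singular values are largest among all slices.
Ties may be broken arbitrarily.

\begin{definition}\label{def:C}
Let $M\in\RR^{n\times n}$ be invertible, with row norms $d_1,\dots,d_n$. Put $D=\diag(d_1,\dots,d_n)$, $M_0=D^{-1}M$ and $\kappa(M)=\|M_0\|\,\|M_0^{-1}\|$.
The \textbf{implicit rank} of $\tY$ under $M$ is $\rk(M\tY)=\rk(M_0\tY)$.
An \textbf{implicit rank-$r$ truncation} of $\tX$ is $\tX_{[r]}=M_0^{-1}\tT$, where $\tT$ is a greedy $r$-truncation of $M_0\tX$.
We denote by $C(M)$ the least constant $C$ such that
\begin{equation}\label{eq:quasi}
\FN{\tX-\tX_{[r]}}\le C\,\FN{\tX-\tY}
\end{equation}
for all $m,p,r$, all $\tX\in\RR^{m\times p\times n}$, every choice of $\tX_{[r]}$, and all $\tY$ of implicit rank at most $r$.
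\end{definition}

This is the truncation of \cite[Definition 4.2]{Mor}, without the requirement that the rows of $M$ be orthogonal.
Other weightings of the slices are treated in Remark~\ref{rem:rules}.

It is convenient to work in the transform domain.
We call $(\tE,\tF)=(\tA-\tB,\tA-\tT)$ an \textbf{error pair} if, for some $r$, the tensor $\tT$ is a greedy $r$-truncation of $\tA$ and $\rk\tB\le r$.
By \eqref{eq:weyl}, every error pair satisfies
\begin{equation}\label{eq:dominate}
\sigma_i(\tF)=\sigma_{r+i}(\tA)\le\sigma_i(\tE)\quad\text{for all }i,\qquad\text{hence}\qquad\FN{\tF}\le\FN{\tE}.
\end{equation}
For an invertible $N\in\RR^{n\times n}$, let $c(N)$ be the supremum of $\FN{N\tF}/\FN{N\tE}$ over error pairs with $\tE\ne0$. Then
\begin{equation}\label{eq:Cc}
C(M)=c(M_0^{-1})=c(M^{-1}D).
\end{equation}

\subsection{Nonlocal Games}\label{sec:games}
A game has two disjoint finite question sets, with union $\mathsf Q$, and a finite answer set $\mathsf O$.
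A pair $(x,y)$, with one question from each set, is drawn from a given rational distribution. The first player answers $x$, the second answers $y$, and a given predicate decides whether they win.
An \textbf{event} is an element $u=(x,o)$ of $\mathsf Q\times\mathsf O$.
A \textbf{losing pair} is a set $\{(x,o),(y,o')\}$ such that $(x,y)$ is drawn with positive probability and the answers $(o,o')$ lose on it.

A \textbf{strategy} consists of a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$, with $d$ finite, and matrices $P_u\succeq0$ with $\sum_oP_{(x,o)}=I$ for each $x$.
Given the questions, the events $u,v$ occur with probability $\psi^*(P_u\otimes P_v)\psi$.
By Naimark dilation, requiring the $P_u$ to be projections does not change the attainable probabilities.

\begin{theorem}[{\cite[Sections 1.2, 5.1 and 12.2]{JNVWY}}]\label{thm:mip}
From a Turing machine $\mathsf T$ one can compute a game with the following properties.
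\begin{enumerate}
\item[(a)] If $\mathsf T$ halts on the empty input, then there are real orthogonal projections $P_u$, of a common finite order, with $\sum_oP_{(x,o)}=I$ for every $x$ and $P_uP_v=0$ for every losing pair $\{u,v\}$.
\item[(b)] Otherwise, no strategy wins with probability greater than $1/2$.
\end{enumerate}
\end{theorem}

In \cite{JNVWY}, part (a) is stated as the existence of a finite-dimensional strategy that always wins and is projective and consistent. Consistency means $(P_u\otimes I)\psi=(I\otimes P_u)\psi$ for all $u$.
To pass to the form above, write $\psi$ as a matrix $\Psi$, so that $P_u\Psi=\Psi P_u^T$.
The column space of $\Psi$ is invariant under every $P_u$, and $P_uP_v\Psi=P_u\Psi P_v^T=0$ for a losing pair.
Restrict to this column space and regard it as a real space.

\section{Results}\label{sec:results}

We begin with what the condition number tells us.

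\begin{proposition}\label{prop:bounds}
Let $M\in\RR^{n\times n}$ be invertible and $\kappa=\kappa(M)$. Then
\[
\max\Big\{\phi(\kappa),\ \frac{\kappa}{1+\ln n}\Big\}\le C(M)\le\kappa .
\]
If $\kappa>1$, then $\phi(\kappa)<C(M)$, and this remains true when $C(M)$ is defined using only $m=p=1$.
\end{proposition}
\begin{proof}
See Section~\ref{proof:bounds}.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:threshold}
Fix rational numbers $1\le a<b$.
Consider the problem whose input is an invertible rational matrix $M$, of any order, satisfying $C(M)\le a$ or $C(M)\ge b$, and whose output says which of the two holds.
This problem can be solved by an algorithm if and only if
\begin{equation}\label{eq:threshold}
b\ge\big(a+\sqrt{a^2-1}\big)^2 .
\end{equation}
\end{theorem}

Sufficiency is immediate.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:threshold}]
The number $\kappa(M)^2$ is the ratio of the extreme eigenvalues of the rational matrix $D^{-2}MM^T$, so we can decide whether $\kappa(M)<b$.
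If so, then $C(M)<b$.
If not, then Proposition~\ref{prop:bounds} and \eqref{eq:threshold} give $C(M)>\phi(\kappa(M))\ge\phi(b)\ge a$.
\end{proof}

For necessity, we show that $C(M)$ can lie near either end of the interval $[\phi(\kappa),\kappa]$, and that telling which is as hard as the halting problem.

\begin{theorem}\label{thm:reduction}
Fix rational numbers $\chi>1$ and $\varepsilon>0$.
From a Turing machine $\mathsf T$ one can compute a rational symmetric positive definite matrix $M$ with $|\kappa(M)-\chi^2|\le\varepsilon$ such that
\[
C(M)\ge\chi^2-\varepsilon\quad\text{if $\mathsf T$ halts},\qquad
C(M)\le\phi(\chi^2)+\varepsilon\quad\text{otherwise}.
\]
\end{theorem}

For every real $a>1$ there is a rational $\chi$ with $\phi(\chi^2)<a<\chi^2$.
Hence the set of rational transforms with $C(M)\le a$ is undecidable for every $a>1$.
The logarithmic bound in Proposition~\ref{prop:bounds} is also optimal among computable estimates, up to a constant.

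\begin{theorem}\label{thm:log}
Let $f(n)=o(\log n)$.
No algorithm returns, for every $n$ and every invertible $M\in\QQ^{n\times n}$, a rational number $\widetilde C(M)$ with $C(M)\le\widetilde C(M)\le f(n)\,C(M)$.
\end{theorem}

Both theorems come from one construction.
Call a rational symmetric matrix $\Pi$ \textbf{$q$-admissible} if $0\preceq\Pi\preceq I$, $\|\Pi\|=1$, and its diagonal entries are at most $1/q$.
For $\xi>0$, call $\Pi$ \textbf{$\xi$-diffuse} if
\begin{equation}\label{eq:diffuse}
\FN{\Pi\tX}^2\le\xi^2\,\|\tX\|_\infty\|\tX\|_1\qquad\text{for tensors $\tX$ with slices of every size}.
\end{equation}
When the slices of $\tX$ are partial isometries, \eqref{eq:diffuse} reads $\FN{\Pi\tX}\le\xi\FN{\tX}$.
So in the next proposition, for large $L$, the matrix $\Pi$ either fixes one such tensor or nearly annihilates all of them.

\begin{proposition}\label{prop:Pi}
From a Turing machine $\mathsf T$ one can compute integers $\nu,\beta\ge2$ and, for any given integers $L,q\ge1$, a $q$-admissible matrix $\Pi$ of order between $L$ and $qL\nu^L$, such that:
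\begin{enumerate}
\item[(a)] if $\mathsf T$ halts, then $\Pi\,\tU=\tU$ for some $\tU\ne0$ whose slices are partial isometries;
\item[(b)] otherwise, $\Pi$ is $\sqrt{\beta/L}$-diffuse.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{proof:Pi}.
\end{proof}

Given a $q$-admissible $\Pi$ and a rational $\chi>1$, define
\begin{equation}\label{eq:N}
N_+=I+(\chi-1)\Pi,\qquad N_-=I-(1-\chi^{-1})\Pi,\qquad N=N_+\oplus N_-,\qquad M=N^{-1}.
\end{equation}
The spectrum of $N_+$ lies in $[1,\chi]$ and that of $N_-$ in $[\chi^{-1},1]$. Since $\|\Pi\|=1$, the condition number of $N$ is $\chi^2$.
We write tensors as $\tX=(\tX_+,\tX_-)$, according to the two blocks of slices. Note that
\begin{equation}\label{eq:NminusI}
\FN{(N-I)\tX}\le(\chi-1)\FN{(\Pi\oplus\Pi)\tX}.
\end{equation}
The first lemma shows that row normalization has little effect, and handles the halting case.

\begin{lemma}\label{lem:halting}
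Let $\Pi$ be $q$-admissible, and let $N,M$ be as in \eqref{eq:N}.
\begin{enumerate}
\item[(a)] Suppose that $\delta=\chi^4/\sqrt q<1$, and put $\lambda=(1+\delta)/(1-\delta)$. Then $\kappa(M)/\chi^2$ and $C(M)/c(N)$ lie in $[\lambda^{-1},\lambda]$.
\item[(b)] If $\Pi\,\tU=\tU$ for some $\tU\neq0$ whose slices are partial isometries, then $c(N)=\chi^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\|\Pi e_k\|^2\le\Pi_{kk}\le1/q$. As $M$ is symmetric, \eqref{eq:NminusI} gives
\[
|d_k-1|\le\|N^{-1}(I-N)e_k\|\le\chi^2/\sqrt q .
\]
Therefore $\|N(D-I)x\|\le\chi^3q^{-1/2}\|x\|\le\delta\|Nx\|$, and
\[
(1-\delta)\|Nx\|\le\|NDx\|\le(1+\delta)\|Nx\|\qquad\text{for all }x .
\]
Since $M_0^{-1}=ND$, the claim about $\kappa(M)$ follows. The claim about $C(M)$ follows from \eqref{eq:Cc} by applying these inequalities to every tube.

(b) Let $t>1$, $\tA=(\tU,t\,\tU)$, $r=\rk\tU$ and $\tB=(\tU,0)$.
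The only greedy $r$-truncation of $\tA$ is $(0,t\,\tU)$.
So $\tE=(0,t\,\tU)$ and $\tF=(\tU,0)$ form an error pair, and $\FN{N\tF}/\FN{N\tE}=\chi^2/t$.
Letting $t\to1$ gives $c(N)\ge\chi^2$. The reverse inequality follows from \eqref{eq:dominate}.
\end{proof}

The second lemma handles the non-halting case.

\begin{lemma}\label{lem:diffuse}
Let $\Pi$ be $q$-admissible and $\xi$-diffuse, and let $N$ be as in \eqref{eq:N}.
\begin{enumerate}
\item[(a)] If $0<\eta\le1$ and $\xi^2\le\eta^3e^{-1/\eta}/(24\chi^4)$, then $c(N)^2\le\phi(\chi^2)^2+11\chi^4\eta$.
\item[(b)] If $\xi\le1$, then $c(N)\le3\chi+\xi^2\chi^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{proof:diffuse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix $q$ large and $\eta>0$ small, depending only on $\chi$ and $\varepsilon$, so that the number $\lambda$ of Lemma~\ref{lem:halting} satisfies
\[
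(\lambda-1)\chi^2\le\varepsilon\qquad\text{and}\qquad\lambda\big(\phi(\chi^2)^2+11\chi^4\eta\big)^{1/2}\le\phi(\chi^2)+\varepsilon .
\]
Fix an integer $L_0\ge24\chi^4\eta^{-3}e^{1/\eta}$.
Given $\mathsf T$, apply Proposition~\ref{prop:Pi} with $L=\beta L_0$, and define $M$ by \eqref{eq:N}.
The bound on $\kappa(M)$ and the halting case follow from Lemma~\ref{lem:halting}.
The other case follows from Lemmas~\ref{lem:halting}(a) and~\ref{lem:diffuse}(a).
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:threshold}]
If \eqref{eq:threshold} fails, then $\phi(b)<a$.
By continuity there are rational $\chi>1$ and $\varepsilon>0$ with $\chi^2-\varepsilon\ge b$ and $\phi(\chi^2)+\varepsilon\le a$.
By Theorem~\ref{thm:reduction}, an algorithm for the problem would decide whether $\mathsf T$ halts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Suppose that such an algorithm exists, and let $\mathsf T$ be a Turing machine.
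For each integer $L\ge\beta$, apply Proposition~\ref{prop:Pi} with $q=9L^8$, and let $M_L$ be the matrix \eqref{eq:N} with $\chi=L$.
Then $\lambda=2$ in Lemma~\ref{lem:halting}.

If $\mathsf T$ halts, then $\widetilde C(M_L)\ge C(M_L)\ge L^2/2$ for every $L$.
Otherwise, Lemma~\ref{lem:diffuse}(b) gives $C(M_L)\le2(3+\beta)L$.
The order $n_L$ of $M_L$ lies between $2L$ and $18L^9\nu^L$, so $f(n_L)=o(L)$ for fixed $\mathsf T$.
Hence $\widetilde C(M_L)<L^2/2$ for all large $L$.

A search for an $L$ with $\widetilde C(M_L)<L^2/2$ thus terminates exactly when $\mathsf T$ does not halt.
Running this search alongside $\mathsf T$ decides the halting problem, a contradiction.
\end{proof}

\section{Practical Implications}\label{sec:implications}

Methods that learn the transform, such as \cite{NK}, search among orthogonal matrices in order to keep the Eckart-Young guarantee.
One might wish to search among all transforms that lose at most a factor $a>1$.
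By Theorem~\ref{thm:threshold}, any decidable set of rational transforms that contains all those with $C(M)\le a$ also contains, for each $b<(a+\sqrt{a^2-1})^2$, one with $C(M)\ge b$.
The constraint $\kappa(M)\le a$ is safe and can be checked, but it excludes some good transforms.

One might instead test a transform on small tensors.
For exact optimality, tubes suffice by Proposition~\ref{prop:bounds}.
Likewise, the necessity proofs in \cite{Mor} use only tubes and $2\times2\times n$ tensors.
For quasi-optimality no such test is conclusive.

\begin{corollary}\label{cor:size}
Let $a,b$ be rational with $1<a<b<(a+\sqrt{a^2-1})^2$, and let $f\colon\NN\to\NN$ be computable.
There are $n$ and an invertible $M\in\QQ^{n\times n}$ such that \eqref{eq:quasi} holds with $C=a$ whenever $m,p\le f(n)$, and yet $C(M)\ge b$.
\end{corollary}
\begin{proof}
For given $M,m,p$, the assertion that \eqref{eq:quasi} always holds with $C=a$ is a first-order sentence about real numbers, so it is decidable \cite{Tarski}.
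If the corollary were false, checking these sentences for $m,p\le f(n)$ would solve the problem of Theorem~\ref{thm:threshold}.
\end{proof}

\begin{remark}\label{rem:rules}
The impossibility results also hold for two other natural sorting rules.

The t-SVDMII \cite[Algorithm 3]{KHAN} sorts the singular values of $M\tX$ without weights.
For the matrices \eqref{eq:N}, the constant of this rule is $c(N)$ itself.
The example in Lemma~\ref{lem:halting}(b) has no tie at the cut, so its truncation is the output of t-SVDMII for a suitable energy threshold.

One can also sort the rank-one terms by their Frobenius norms in the original domain.
The constant is then $c(ND')$, where $D'=\diag(\|Ne_k\|^{-1})$.
By \eqref{eq:NminusI} and $\|Ne_k\|\ge\chi^{-1}$, we have $\|D'-I\|\le\chi^2/\sqrt q$, so the proof of Lemma~\ref{lem:halting}(a) applies unchanged.
\end{remark}

\section{An Explicit Illustration}\label{sec:example}

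Here is a diffuse matrix that involves no games. Its range spreads equal energy over many scales, whereas a partial isometry has only one scale.

Let $z$ be a vector made of $L$ groups, the $i$-th having $4^i$ entries equal to $2^{-i}$.
Then $\|z\|^2=L$, and $\Pi_0=zz^T/L$ is an orthogonal projection.
Let $\|\tX\|_\infty=1$. Let $w_i$ be the sum of the Schatten $1$-norms of the slices in group $i$, and let $S_i$ be $2^{-i}$ times the sum of these slices.
Then $\|S_i\|_\infty\le2^i$ and $\|S_j\|_1\le2^{-j}w_j$, so $\ip{S_i,S_j}\le2^{i-j}w_j$. Using this for $i\le j$, we get
\[
\ip{\tX,\Pi_0\tX}=\frac1L\Big\|\sum_iS_i\Big\|_F^2\le\frac3L\sum_jw_j=\frac3L\|\tX\|_1 .
\]
The matrix $\Pi=\Pi_0\otimes(\one\one^T/q)$, with $\one\in\RR^q$, is $q$-admissible. It is $\sqrt{3/L}$-diffuse because $\Pi^2\preceq\Pi_0\otimes I_q$.

Define $M$ by \eqref{eq:N}.
For fixed $\chi$ and $q,L\to\infty$, Proposition~\ref{prop:bounds} and Lemmas~\ref{lem:halting} and~\ref{lem:diffuse} give $\kappa(M)\to\chi^2$ and $C(M)\to\phi(\chi^2)$.
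For $\chi=L\ge3$ and $q=9L^8$, they give $\kappa(M)\ge L^2/2$ and $C(M)\le12L$, while $\log n=\Theta(L)$.
Thus the first lower bound in Proposition~\ref{prop:bounds} is sharp, and the second is sharp up to a constant.

\section{Additional Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:Pi}}\label{proof:Pi}

We first encode the game in a Schatten $4$-norm inequality, and then amplify the gap.

\begin{lemma}\label{lem:clarkson}
Let $(f_u)$ be orthonormal real functions on a finite probability space, let $X$ be a random symmetric matrix on that space, and put $Y_u=\EE[f_uX]$. Then
\[
\EE\Tr X^4-\sum_u\Tr Y_u^4\ \ge\ \EE\Big\|X^2-\sum_uY_u^2\Big\|_F^2+\sum_{u\ne v}\Tr(Y_u^2Y_v^2).
\]
\end{lemma}
\begin{proof}
Put $\Sigma=\sum_uY_u^2\succeq0$. Then $\EE X^2-\Sigma=\EE(X-\sum_uf_uY_u)^2\succeq0$, so
\[
\EE\FN{X^2-\Sigma}^2=\EE\Tr X^4-2\Tr(\Sigma\,\EE X^2)+\Tr\Sigma^2\le\EE\Tr X^4-\Tr\Sigma^2 .
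\]
Now expand $\Tr\Sigma^2$.
\end{proof}

\begin{lemma}\label{lem:R}
From a Turing machine $\mathsf T$ one can compute a rational $\theta\in(0,1)$ and a matrix $R\in\QQ^{\nu\times\nu_0}$, with $2\le\nu_0\le\nu$ and $\|R\|=1$, such that:
\begin{enumerate}
\item[(a)] if $\mathsf T$ halts, then there is $\tX\ne0$ with $\FN{R\tX}=\FN{\tX}$ for which all slices of $\tX$ and of $R\tX$ are partial isometries;
\item[(b)] otherwise, $\|R\tX\|_4\le\theta\|\tX\|_4$ for tensors $\tX$ with slices of every size.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.}
Take the game of Theorem~\ref{thm:mip}.
A \emph{context} is a set of events that is either a losing pair or of the form $\{x\}\times\mathsf O$. We call the latter \emph{question contexts}.
The columns of $R$ are indexed by pairs $(\omega,s)$, where $\omega$ is a context and $s\in\{\pm1\}^\omega$.
The rows are indexed by triples $(\omega,u,s)$ with, in addition, $u\in\omega$.
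There are at most $\nu/2$ contexts, so $|\mathsf Q|+1\le\nu$ and there are at most $\nu$ losing pairs.

Let $R=\Lambda_1\Phi\Lambda_0$, where the factors act on tensors as follows.
\begin{itemize}
\item $\Lambda_0$ replaces the slices indexed by $(\omega,\one)$, with $\omega$ a question context, by their common mean. It leaves the other slices unchanged.
\item The slice of $\Phi\tX$ indexed by $(\omega,u,s)$ is $Y_{\omega,u}=\EE_{s'}[s'_uX_{\omega,s'}]$, with $s'$ uniform in $\{\pm1\}^\omega$. It does not depend on $s$.
\item For each event $u$, $\Lambda_1$ replaces all slices indexed by triples $(\cdot,u,\cdot)$ by their common mean $Z_u$.
\end{itemize}
The matrices $\Lambda_0,\Lambda_1$ are orthogonal projections, and $\|\Phi\|\le1$ by Bessel's inequality. So $\|R\|\le1$.

\emph{Proof of (a).}
Let $(P_u)$ be any matrices for which $\sum_oP_{(x,o)}$ does not depend on $x$, and set $X_{\omega,s}=\sum_{u\in\omega}s_uP_u$.
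Then $\Lambda_0\tX=\tX$, the slice of $R\tX$ indexed by $(\omega,u,s)$ is $P_u$, and
\[
\FN{R\tX}^2=\sum_\omega2^{|\omega|}\sum_{u\in\omega}\FN{P_u}^2=\FN{\tX}^2 .
\]
The scalars $P_u=1$ show that $\|R\|=1$, whether or not $\mathsf T$ halts.
If $\mathsf T$ halts, take the projections of Theorem~\ref{thm:mip}(a).
Those in a common context have mutually orthogonal ranges, so each $X_{\omega,s}$ is a partial isometry.

\emph{Proof of (b).}
Put $\eta=1/(50\nu^2)$ and $\theta=1-\eta^2/4$, so that $\theta^4\ge1-\eta^2$.
Suppose that $\|R\tX\|_4>\theta\|\tX\|_4$. We construct a strategy that wins with probability greater than $1/2$.

Replacing each slice $X$ by $\big(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\big)$ multiplies both sides by $2^{1/4}$, so we may assume that the slices are symmetric.
Replacing $\tX$ by $\Lambda_0\tX$ preserves the left side and, by convexity, does not increase the right side.
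So we may also assume $\Lambda_0\tX=\tX$ and $\|\tX\|_4=1$.

Apply Lemma~\ref{lem:clarkson} in each context, with $f_u(s)=s_u$, to bound $\|\tX\|_4^4-\|\Phi\tX\|_4^4$ from below.
Apply it to each mean $Z_u$, with the single function $1$, to bound $\|\Phi\tX\|_4^4-\|R\tX\|_4^4$ from below.
Both differences are nonnegative, and adding them gives
\[
\eta^2\ \ge\ \sum_{\omega,s}\Big\|X_{\omega,s}^2-\sum_{u\in\omega}Y_{\omega,u}^2\Big\|_F^2
+\sum_\omega\sum_{\substack{u,v\in\omega\\u\ne v}}\Tr(Y_{\omega,u}^2Y_{\omega,v}^2)
+\sum_\omega\sum_{u\in\omega}\FN{Y_{\omega,u}^2-Z_u^2}^2 .
\]
Every term on the right is nonnegative, hence at most $\eta^2$.
Also $\FN{Y_{\omega,u}^2}\le\|\Phi\tX\|_4^2\le1$.

Let $W=X_{\omega,\one}^2$ for a question context $\omega$; this matrix is the same for all of them.
For an event $u$, let $W_u=Y_{\omega,u}^2$, where $\omega$ is the question context containing $u$.
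Put $\Delta_x=W-\sum_oW_{(x,o)}$.
For every context $\omega\ni u$ we have $\FN{W_u-Y_{\omega,u}^2}\le2\eta$, by comparison with $Z_u^2$. Consequently,
\begin{equation}\label{eq:approx}
\FN{\Delta_x}\le\eta\quad\text{for all }x,\qquad
\Tr(W_uW_v)\le\eta^2+4\eta\le5\eta\quad\text{for all losing pairs }\{u,v\}.
\end{equation}
Since $\|R\tX\|_4^4\ge1-\eta^2$, some $u=(x,o)$ has $\FN{Z_u^2}^2\ge(1-\eta^2)/\nu$.
As $0\preceq W_u\preceq W-\Delta_x$, we have $\FN{Z_u^2}\le\FN{W_u}+\eta\le\FN W+2\eta$. Hence
\begin{equation}\label{eq:Wlarge}
\FN W\ge1/(2\sqrt\nu).
\end{equation}

We now correct the errors $\Delta_x$. With $|\Delta|=(\Delta^2)^{1/2}$, put
\[
W'=W+\sum_{y\in\mathsf Q}|\Delta_y|,\qquad\Gamma_x=\Delta_x+\sum_{y\in\mathsf Q}|\Delta_y| .
\]
Then $\Gamma_x\succeq0$, $\FN{\Gamma_x}\le\nu\eta$ and $\FN{W'}\ge\FN W$.
Fix an answer $o_0$. Let $W'_{(x,o_0)}=W_{(x,o_0)}+\Gamma_x$, and let $W'_u=W_u$ for all other events.
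Then $W'_u\succeq0$ and $\sum_oW'_{(x,o)}=W'$ for every $x$.

Such a family defines a strategy, as in \cite{SV}.
Work on the range of $W'$, and take $\psi=\operatorname{vec}(W')/\FN{W'}$ and $P_u=(W')^{-1/2}W'_u(W')^{-1/2}$.
Then
\[
\psi^*(P_u\otimes P_v)\psi=\Tr(W'P_uW'P_v)/\FN{W'}^2=\Tr(W'_uW'_v)/\FN{W'}^2 .
\]
Fix questions $(x,y)$ of positive probability, and write
\[
\Tr(W'_uW'_v)=\Tr(W_uW_v)+\Tr\big((W'_u-W_u)W'_v\big)+\Tr\big(W_u(W'_v-W_v)\big).
\]
The last two terms are nonnegative. Summed over all answers, they are at most $\Tr(\Gamma_xW')$ and $\Tr(W'\Gamma_y)$.
By \eqref{eq:approx} and \eqref{eq:Wlarge}, the probability of losing on $(x,y)$ is at most
\[
\frac{5\nu\eta}{\FN{W'}^2}+\frac{2\nu\eta}{\FN{W'}}\le20\nu^2\eta+4\nu^{3/2}\eta\le24\nu^2\eta<\frac12 .
\]
By Theorem~\ref{thm:mip}(b), this is impossible when $\mathsf T$ does not halt.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Pi}]
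Take $R,\theta,\nu,\nu_0$ from Lemma~\ref{lem:R}, and let $\beta=\lceil4/(1-\theta)\rceil$.
For $i\in[L]$, let the $i$-th \emph{layer} be the index set $[\nu]^i\times[\nu_0]^{L-i}$.
For $i\le j$, define maps between layers $i$ and $j$ by
\[
R^{(j,i)}=I_\nu^{\otimes i}\otimes R^{\otimes(j-i)}\otimes I_{\nu_0}^{\otimes(L-j)},\qquad R^{(i,j)}=\big(R^{(j,i)}\big)^T .
\]
Let $\Pi_0$ be the $L\times L$ block matrix with blocks $R^{(j,i)}/L$, and let $\Pi=\Pi_0\otimes(\one\one^T/q)$ with $\one\in\RR^q$.
The order of $\Pi$ is as stated, and its diagonal entries equal $1/(Lq)$.

Each block of $\Pi_0$ has norm at most $1/L$, so $\|\Pi_0\|\le1$.
To see that $\Pi_0\succeq0$, write $S_i=R^{(i+1,i)}$ and let $g_1,h_1,\dots,h_{L-1}$ be independent standard Gaussian vectors of the appropriate sizes.
Put $g_{i+1}=S_ig_i+(I-S_iS_i^T)^{1/2}h_i$.
Then $\EE\,g_jg_i^T=R^{(j,i)}$, so $L\Pi_0$ is a covariance matrix. Thus $0\preceq\Pi\preceq I$.

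Let $\tX\ne0$ satisfy $\FN{R\tX}=\FN{\tX}$, and put $\tY=R\tX$.
Since $\|R\|=1$, such a tensor exists, and it satisfies $R^T\tY=\tX$.
On layer $i$, define $\tU^{(i)}$ by giving it the slice
\[
Y_{k_1}\otimes\dots\otimes Y_{k_i}\otimes X_{k_{i+1}}\otimes\dots\otimes X_{k_L}\qquad\text{at the index }(k_1,\dots,k_L).
\]
By multilinearity, $R^{(j,i)}\tU^{(i)}=\tU^{(j)}$ for all $i,j$.
So $(\tU^{(1)},\dots,\tU^{(L)})$ is fixed by $\Pi_0$, and repeating each slice $q$ times gives a tensor $\tU\ne0$ fixed by $\Pi$.
Hence $\|\Pi\|=1$, and $\Pi$ is $q$-admissible.
If $\mathsf T$ halts, choose $\tX$ from Lemma~\ref{lem:R}(a). Kronecker products of partial isometries are partial isometries, which proves (a).

Suppose now that $\mathsf T$ does not halt.
Up to a reordering of indices, $S_i$ is a direct sum of copies of $R$, and $\|\cdot\|_4^4$ is additive over slices.
So Lemma~\ref{lem:R}(b) gives $\|R^{(j,i)}\tX\|_4\le\theta^{j-i}\|\tX\|_4$ for $i\le j$.
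Let $\tX=(\tX^{(1)},\dots,\tX^{(L)})$ satisfy $\|\tX\|_\infty\le1$, and put $w_i=\|\tX^{(i)}\|_1$.
Then $\|\tX^{(i)}\|_\rho\le w_i^{1/\rho}$, and H\"older's inequality gives, for $i\le j$,
\[
|\ip{\tX^{(j)},R^{(j,i)}\tX^{(i)}}|\le\theta^{j-i}\|\tX^{(j)}\|_{4/3}\|\tX^{(i)}\|_4\le\theta^{j-i}w_j^{3/4}w_i^{1/4}\le\theta^{j-i}(w_i+w_j).
\]
Therefore
\[
\ip{\tX,\Pi_0\tX}\le\frac1L\sum_{i,j}\theta^{|i-j|}(w_i+w_j)\le\frac{4}{L(1-\theta)}\sum_iw_i\le\frac\beta L\|\tX\|_1 .
\]
Finally, $\Pi^2\preceq\Pi\preceq\Pi_0\otimes I_q$. Summing the last bound over the $q$ copies and rescaling proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:diffuse}}\label{proof:diffuse}

The next lemma does not involve the transform.
It says that, after removing parts that a diffuse matrix nearly annihilates, the truncation error $\tF$ behaves like an orthogonal projection of the competing error $\tE$, slice by slice.

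\begin{lemma}\label{lem:structure}
Let $(\tE,\tF)$ be an error pair with $\FN{\tE}=1$ and $\tF\ne0$, and let $0<\eta\le1$.
There are tensors $\tE',\tF'$ of Frobenius norm at most $1$ such that:
\begin{enumerate}
\item[(i)] $\|\tX\|_\infty\|\tX\|_1\le6e^{1/\eta}/\eta$ for both $\tX=\tE-\tE'$ and $\tX=\tF-\tF'$;
\item[(ii)] $\sum_k|\ip{F'_k,F'_k-E'_k}|\le\eta$;
\item[(iii)] $\FN{\tF}^2-\FN{\tF'}^2\le1-\FN{\tE'}^2+7\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tA,\tB,\tT,r$ be as in the definition of an error pair, and put $\tau=\|\tF\|_\infty>0$.
Then $\tT$ has $r$ nonzero singular values, all at least $\tau$.
Let $\PP$ be the map $X_k\mapsto P_kX_kQ_k$ on slices, where $P_k$ and $Q_k$ project onto the orthogonal complements of the column and row spaces of $T_k$.
It is an orthogonal projection on each slice, and it increases no Schatten norm. Moreover,
\[
\tF=\PP\tA=\PP\tB+\PP\tE .
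\]

We first bound $\PP\tB$; compare the related second-order estimates for matrices in \cite{WCCL}.
Let $\tV$ be obtained from $\PP\tB$ by replacing each nonzero singular value by $1$.
Then $\ip{\tV,\tT}=0$ and $\ip{\tV,\tB}=\|\PP\tB\|_1$, and $\tT$ is a greedy $r$-truncation of $\tT+\tau\tV$.
By \eqref{eq:dominate}, $\FN{\tau\tV}^2\le\FN{\tT+\tau\tV-\tB}^2$. Expanding the right side gives
\begin{equation}\label{eq:normal}
2\tau\|\PP\tB\|_1\le\FN{\tT-\tB}^2=\FN{\tE-\tF}^2\le4 .
\end{equation}

Next we choose a scale. Let $g(t)$ be the sum of the singular values of $\tE$ that exceed $t$, so that $\int_0^\infty g(t)\,dt=\FN{\tE}^2=1$.
The integral of $\eta/t$ over $[\eta\tau e^{-1/\eta},\eta\tau]$ is also $1$. Hence there is $t$ with
\[
\eta\tau e^{-1/\eta}\le t\le\eta\tau\qquad\text{and}\qquad t\,g(t)\le\eta .
\]
Split the SVDs of the slices as $\tE=\tE^{\rm lo}+\tE^{\rm mid}+\tE^{\rm hi}$, according to whether the singular value lies in $[0,t]$, $(t,\tau/\eta]$ or $(\tau/\eta,\infty)$.
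Then $\|\tE^{\rm mid}\|_1+\|\tE^{\rm hi}\|_1\le\eta/t$. Define
\[
\tE'=\tE^{\rm lo}+\tE^{\rm hi},\qquad\tF'=\PP\tE^{\rm lo},\qquad\tF''=\tF-\tF'=\PP\tB+\PP(\tE^{\rm mid}+\tE^{\rm hi}).
\]
Both $\tE'$ and $\tF'$ have Frobenius norm at most $1$, and $\|\tF'\|_\infty\le t$. Using \eqref{eq:normal}, we get
\begin{equation}\label{eq:F2}
\|\tF''\|_\infty\le\tau+t\le2\tau,\qquad t\|\tF''\|_1\le2t/\tau+\eta\le3\eta .
\end{equation}

(i) By \eqref{eq:F2}, $\|\tF''\|_\infty\|\tF''\|_1\le6\eta\tau/t\le6e^{1/\eta}$.
Similarly, $\|\tE^{\rm mid}\|_\infty\|\tE^{\rm mid}\|_1\le\tau/t\le e^{1/\eta}/\eta$.

(ii) Since $F'_k$ is an orthogonal projection of $E^{\rm lo}_k$, we have $\ip{F'_k,F'_k-E'_k}=-\ip{F'_k,E^{\rm hi}_k}$.
The sum of the absolute values is at most $t\|\tE^{\rm hi}\|_1\le\eta$.

(iii) By \eqref{eq:dominate}, $\sigma_i(\tF)\le\min(\sigma_i(\tE),\tau)$.
Apply von Neumann's inequality, separate the indices with $\sigma_i(\tE)\le t$, and use $2xy\le x^2+y^2$ on the others:
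\[
2\ip{\tF,\tF''}\le2t\|\tF''\|_1+\sum_{i:\ \sigma_i(\tE)>t}\min(\sigma_i(\tE),\tau)^2+\FN{\tF''}^2 .
\]
The middle sum is at most $\FN{\tE^{\rm mid}}^2+\eta^2\FN{\tE^{\rm hi}}^2\le1-\FN{\tE'}^2+\eta$.
Now use \eqref{eq:F2} and the identity $\FN{\tF}^2-\FN{\tF'}^2=2\ip{\tF,\tF''}-\FN{\tF''}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diffuse}(a)]
Put $K=\phi(\chi^2)$, so that $1\le K\le\chi$.
Let $(\tE,\tF)$ be an error pair with $\FN{\tE}=1$ and $\tF\neq0$, and take $\tE',\tF'$ from Lemma~\ref{lem:structure}.

We use a form of Wielandt's inequality.
The spectrum of each of $N_+^2$ and $N_-^2$ lies in an interval $[\gamma_0,\gamma_1]$ with $\gamma_1=\chi^2\gamma_0$ and $\mu=\gamma_0+\gamma_1\le2\chi^2$.
For $\gamma$ in this interval, $4K^2\gamma(\mu-\gamma)\ge4K^2\gamma_0\gamma_1=\mu^2$.
So the quadratic form $K^2\gamma x^2-\mu xy+(\mu-\gamma)y^2$ is nonnegative, that is,
\[
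\gamma y^2\le K^2\gamma x^2+\mu\,y(y-x)\qquad\text{for all }x,y\in\RR .
\]
Apply this to every tube, in an orthonormal eigenbasis of $N_\pm$, to get
\[
\FN{N_\pm\tF'_\pm}^2\le K^2\FN{N_\pm\tE'_\pm}^2+2\chi^2|\ip{\tF'_\pm,\tF'_\pm-\tE'_\pm}| .
\]
Adding the two blocks and using (ii) gives
\begin{equation}\label{eq:wielandt}
\FN{N\tF'}^2\le K^2\FN{N\tE'}^2+2\chi^2\eta .
\end{equation}

Let $h(\tX)=\FN{N\tX}^2-\FN{\tX}^2$. The matrix $\Pi\oplus\Pi$ is $\xi$-diffuse.
So \eqref{eq:NminusI}, (i) and the assumption on $\xi$ give
\[
|h(\tF)-h(\tF')|=|\ip{\tF+\tF',(N+I)(N-I)(\tF-\tF')}|\le2\chi^2\xi\,(6e^{1/\eta}/\eta)^{1/2}\le\eta .
\]
In the same way, $|h(\tE)-h(\tE')|\le\eta$. By (iii) and \eqref{eq:wielandt},
\begin{align*}
\FN{N\tF}^2=h(\tF)+\FN{\tF}^2
&\le\FN{N\tF'}^2+\big(1-\FN{\tE'}^2\big)+8\eta\\
&\le K^2\big(\FN{N\tE'}^2+1-\FN{\tE'}^2\big)+10\chi^2\eta\\
&=K^2\big(h(\tE')+1\big)+10\chi^2\eta\ \le\ K^2\FN{N\tE}^2+11\chi^2\eta .
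\end{align*}
Dividing by $\FN{N\tE}^2\ge\chi^{-2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diffuse}(b)]
Let $(\tE,\tF)=(\tA-\tB,\tA-\tT)$ be an error pair with $\FN{N\tE}=1$ and $\tau=\|\tF\|_\infty>0$, so that $\rk\tB\le\rk\tT$.
From \eqref{eq:N} and \eqref{eq:dominate},
\[
\FN{\tE_+}\le1,\qquad\FN{(I-\Pi)\tE_-}\le1,\qquad\FN{\tF}\le\FN{\tE}\le\chi .
\]
Put $\ell=\max(0,\rk\tB_+-\rk\tT_+)$. We claim that
\begin{equation}\label{eq:ell}
\tau\sqrt\ell\le1+\xi\chi .
\end{equation}
Suppose that $\ell>0$. Then $\rk\tB_-+\ell\le\rk\tT_-$, so \eqref{eq:weyl} gives $\sigma_\ell(\tE_-)\ge\sigma_{\ell+\rk\tB_-}(\tA_-)\ge\tau$.
Let $\tV$ be obtained from a greedy $\ell$-truncation of $\tE_-$ by replacing its nonzero singular values by $1$. Then
\[
\ell\tau\le\ip{\tV,\tE_-}=\ip{\tV,(I-\Pi)\tE_-}+\ip{\Pi\tV,\tE_-}\le\sqrt\ell+\xi\sqrt\ell\,\chi ,
\]
which proves \eqref{eq:ell}.

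Again by \eqref{eq:weyl}, $\sigma_{\ell+i}(\tF_+)=\sigma_{\ell+i+\rk\tT_+}(\tA_+)\le\sigma_i(\tE_+)$ for all $i\ge1$.
Thus $\tF_+$ is the sum of a tensor of rank at most $\ell$, with singular values at most $\tau$, and a tensor of Frobenius norm at most $1$.
By \eqref{eq:diffuse} and \eqref{eq:ell}, $\FN{\Pi\tF_+}\le\xi\tau\sqrt\ell+1\le2+\xi^2\chi$.
Since $\|N_-\|\le1$, we conclude that $\FN{N\tF}\le\FN{\tF}+\chi\FN{\Pi\tF_+}\le3\chi+\xi^2\chi^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounds}}\label{proof:bounds}

\begin{proof}
Put $N=M_0^{-1}$. The upper bound follows from \eqref{eq:dominate} and \eqref{eq:Cc}.

\emph{The bound $\phi(\kappa)$.}
Let $C_1\le C(M)$ be the best constant in \eqref{eq:quasi} for $m=p=1$.
Let $J$ be a diagonal $0/1$ matrix and $x\in\RR^n$.
Take the tubes $\tB=t(I-J)\one$ and $\tA=x+\tB$, with $t$ large and $r=\Tr(I-J)$.
They give the error pair $(x,Jx)$.
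Hence the idempotent $P=NJN^{-1}$ satisfies $\|P\|\le C_1$. In particular $C_1\ge1$.

In a suitable orthonormal basis,
\[
P=\begin{pmatrix}I&Y\\0&0\end{pmatrix},\qquad
2P-I=\begin{pmatrix}I&Y\\Y^T&-I\end{pmatrix}+\begin{pmatrix}0&Y\\-Y^T&0\end{pmatrix}.
\]
For $P\neq0$, the two summands have norms $(1+\|Y\|^2)^{1/2}=\|P\|$ and $\|Y\|$.
So $\|NSN^{-1}\|\le\chi:=C_1+\sqrt{C_1^2-1}$ for every diagonal sign matrix $S=2J-I$.
With $G=M_0M_0^T$, this means $SGS\preceq\chi^2G$, and conjugating by $S$ gives $G\preceq\chi^2SGS$.

The mean of $SGS$ over all $S$ is the diagonal of $G$, which is $I$.
Hence $\chi^{-2}I\preceq G\preceq\chi^2I$, so $\kappa\le\chi^2$ and $\phi(\kappa)\le\phi(\chi^2)=C_1$.
If $\kappa>1$, then $\chi>1$, so $\chi^2G-SGS$ is positive definite for $S=I$.
The mean $\chi^2G-I$ is then positive definite too. This gives $\kappa<\chi^2$ and $\phi(\kappa)<C_1$.

\emph{The bound $\kappa/(1+\ln n)$.}
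Let $H=\sum_{j=1}^n1/j\le1+\ln n$.
Every unit vector in $\RR^n$ has, for some $j\ge1$, at least $j$ entries of modulus at least $(jH)^{-1/2}$. Otherwise its squared norm would be less than $\sum_j1/(jH)=1$.

Apply this to a leading right singular vector $y$ of $N$.
Let $s$ carry the signs of $y$ on those $j$ entries and be zero elsewhere. Then $\|Ns\|\ge\|N\|\ip{s,y}\ge\|N\|\sqrt{j/H}$.
Apply it also to a unit vector $z$ with $\|Nz\|=\|N\|/\kappa$, obtaining $l$ entries of modulus at least $\tau=(lH)^{-1/2}$.

Let $\tA$ be the tensor with diagonal slices whose diagonal tubes are $j$ copies of $z$ and $l$ copies of $\tau s$.
Let $\tB$ keep only the copies of $\tau s$, so that $\rk\tB=jl$.
The copies of $z$ supply at least $jl$ singular values that are at least $\tau$, so some greedy $jl$-truncation of $\tA$ keeps nothing from the copies of $\tau s$.
The resulting error pair satisfies
\[
\FN{N\tF}^2\ge l\tau^2\|Ns\|^2\ge j\|N\|^2/H^2,\qquad\FN{N\tE}^2=j\|N\|^2/\kappa^2 .
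\]
Hence $C(M)\ge\kappa/H$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAB} F.~Albiac, J.~L. Ansorena, and P.~M. Bern\'a. New parameters and Lebesgue-type estimates in greedy approximation. arXiv:2104.10912, 2021.

\bibitem{BBG} P.~M. Bern\'a, \'O.~Blasco, and G.~Garrig\'os. Lebesgue inequalities for the greedy algorithm in general bases. arXiv:1606.06721, 2016.

\bibitem{BV} A.~Bhaskara and A.~Vijayaraghavan. Approximating matrix $p$-norms. In \emph{Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms}, 2011.

\bibitem{HO} J.~M. Hendrickx and A.~Olshevsky. Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$. \emph{SIAM J. Matrix Anal. Appl.}, 31(5):2802--2812, 2010.

\bibitem{HK} P.~Hoyos and J.~Kileel. Singular value decompositions over $*$-algebras with applications to tensor decompositions. arXiv:2610.40450, 2026.

\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383, 2020.

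\bibitem{KKA} E.~Kernfeld, M.~Kilmer, and S.~Aeron. Tensor--tensor products with invertible linear transforms. \emph{Linear Algebra Appl.}, 485:545--570, 2015.

\bibitem{KHAN} M.~E. Kilmer, L.~Horesh, H.~Avron, and E.~Newman. Tensor-tensor algebra for optimal representation and compression of multiway data. \emph{Proc. Natl. Acad. Sci. USA}, 118(28):e2015851118, 2021.

\bibitem{KM} M.~E. Kilmer and C.~D. Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.}, 435(3):641--658, 2011.

\bibitem{KT} S.~V. Konyagin and V.~N. Temlyakov. A remark on greedy approximation in Banach spaces. \emph{East J. Approx.}, 5(3):365--379, 1999.

\bibitem{MSS} L.~Man\v{c}inska, P.~Spaas, and T.~Spirig. Gap-preserving reductions and RE-completeness of independent set games. arXiv:2505.05253, 2025.

\bibitem{McCarthy} C.~A. McCarthy. $c_p$. \emph{Israel J. Math.}, 5:249--271, 1967.

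\bibitem{Mor} U.~Mor. Sufficient and necessary conditions for Eckart-Young-like result for tubal tensors. arXiv:2512.24405, 2025 (version of April 2026).

\bibitem{NK} E.~Newman and K.~Keegan. Optimal matrix-mimetic tensor algebras via variable projection. \emph{SIAM J. Matrix Anal. Appl.}, 46(3):1764--1790, 2025.

\bibitem{SV} J.~Sikora and A.~Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. \emph{Math. Program.}, 162:431--463, 2017.

\bibitem{Slofstra} W.~Slofstra. The set of quantum correlations is not closed. \emph{Forum Math. Pi}, 7:e1, 2019.

\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 2nd edition, 1951.

\bibitem{WCCL} K.~Wei, J.-F. Cai, T.~F. Chan, and S.~Leung. Guarantees of Riemannian optimization for low rank matrix recovery. \emph{SIAM J. Matrix Anal. Appl.}, 37(3):1198--1222, 2016.

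\end{thebibliography}

\end{document}
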